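# Lifting Control Barrier Functions to Underactuated Systems Without Shape Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchical synthesis of control barrier functions (CBFs) for the quadrotor-like systems of de Sa and Ames. We assume a connected shape space with unconstrained shape forces, and allow the thrust to lie in any convex set. We prove that a function of the group position and velocity with compact safe set lifts to a CBF of the full system, with the same rate and projected safe set, if and only if it is a CBF of a convexified virtual model. No shape map, nonvanishing virtual force or bound on the rate is needed. The lift is in closed form given an auxiliary object called a sweep, which we construct. Its loss is arbitrarily small for bounded shape velocities over any compact proper subset of the shape space, and over the whole space when it is compact with zero Euler characteristic. For a quadrotor with bounded, one-sided thrust, we obtain an elementary formula that covers every attitude.

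## I. Introduction

Many robotic vehicles can push in only a few directions at a time, and must reorient to push in others. Their safety constraints usually concern position alone. *Control barrier functions (CBFs)* turn such constraints into feedback laws [2], but a CBF for an underactuated vehicle has to account for this reorientation.

The *hierarchical* approach starts from a barrier for a simpler model and subtracts a certificate of tracking [3]–[5]. It has been developed for orientation-based actuation [6], [7] and for general layered systems [8], with the tracking certificate as a hypothesis. De Sa and Ames [1] recently constructed this certificate for *trivial* mechanical systems, which have a fully actuated shape and an underactuated group variable. Generalizing the quadrotor controller of [9], they use a *shape map* to convert a virtual force into a commanded shape.

Their main result [1, Thm. 2] needs a local shape map and a virtual force that never vanishes and stays in the domain of that map. It also bounds the barrier rate by the tracking gains, treats only unconstrained thrust, and confines the shape to a neighborhood of its command. These hypotheses exclude natural cases. For instance, without gravity they cannot hold when the safe configurations form a ball (Remark 2). Topological obstructions to safety are studied in [10], [11], and orientation singularities have been handled by hybrid switching in [12].

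We ask exactly which barriers of the virtual model can be lifted by smooth, static feedback. The idea is to command no particular shape. Instead, the shape moves quickly while it is unhelpful and slowly once it is helpful. This requires only that a helpful shape exist at each virtual state, with no continuous choice among them.

For compact virtual safe sets, connected shape spaces and unconstrained shape forces, our contributions are:

1. We introduce *sweeps* in place of shape maps, and characterize their existence (Theorem 1).
2. We give a necessary and sufficient condition for a barrier to lift, and a formula for the lift, under arbitrary convex thrust constraints (Theorem 2).
3. For the barriers and unconstrained thrust of [1], we reduce the hypotheses to a spanning condition. It is necessary if every safe vector field is to be allowed (Corollary 1).
4. We attain loss $\eta$ with shape forces of order $\eta^{-2}$. This order is optimal when the thrust set is compact and some shape forces the barrier to decrease at a boundary state (Proposition 1).

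Several ingredients have precedents. Convexification and patching of inputs go back to Artstein [13]. Coron and Praly [14] showed that adding an integrator can remove an obstruction to continuous stabilization, and spinning vehicles exploit averaged thrust in [15]. Lemma 2 adapts Wilson's use of disjoint transversal disks [16], and the integral in Theorem 1 is a standard device for making Lyapunov functions strict [17]. The safety cost of reorientation under body-rate limits is studied in [18].

Section II fixes notation, Section III constructs sweeps, Section IV synthesizes the CBF, and Section V concludes.

## II. Preliminaries

### A. Differential Geometry

Objects are smooth unless stated otherwise. We identify forces with vectors using the metric, write $\nabla$ for the Levi-Civita connection [19], and write $\chi$ for the Euler characteristic.

A *second-order vector field* $X$ on $TS$ is one whose trajectories solve $\nabla_{\dot s}\dot s=\tau(\dot s)$ for some force law $\tau$. This notion does not depend on the metric, and it is preserved by the differential of a diffeomorphism of $S$. We write $\gamma_w(t)$, $t\ge0$, for the solution with initial velocity $w$, and $Xf$ for the Lie derivative of $f$. If $\{\ell\ge0\}$ is compact and $X\ell>0$ on $\{\ell=0\}$, then trajectories starting in $\{\ell\ge0\}$ exist and stay there for all $t\ge0$.

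We use three classical facts.

- A compact connected manifold has a continuous, equivalently smooth, nowhere-zero vector field if and only if $\chi=0$ [20, §39].
- Every manifold has a Morse function with compact sublevel sets [21, Cor. 6.7].
- On a connected manifold of dimension at least two, any finite list of distinct points is carried to any other of the same length by a diffeomorphism [22].

### B. Trivial Simple Mechanical Control Systems

A *trivial simple mechanical control system* $\Sigma$ [1, Def. 6] evolves on $S\times G$, where $S$ is the shape space and $G$ is a Lie group. The metric is a product, left-invariant on $G$, and the potential $V$ depends only on $g\in G$. Every force on $S$ is available. The forces available on $G$ are the left translates of a subspace $\mathfrak a_s$ of the Lie algebra $\mathfrak g$, which varies smoothly with $s$.

To include thrust constraints, fix a nonempty convex set $\mathcal U\subseteq\mathbb R^m$ and linear maps $B(s):\mathbb R^m\to\mathfrak a_s$. With $B(s,g)$ the left translate of $B(s)$, the dynamics are

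$$
\nabla_{\dot g}\dot g=-\operatorname{grad}V+B(s,g)u,\qquad \nabla_{\dot s}\dot s=F,\qquad u\in\mathcal U,\quad F\in T_sS. \tag{1}
$$

The case in [1] is *unconstrained thrust*: $\mathcal U=\mathfrak g$, and $B(s)$ is the orthogonal projection onto $\mathfrak a_s$. We write states as $(v_s,z)\in TS\times TG$.

### C. Control Barrier Functions

Fix a smooth, strictly increasing bijection $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$, called the *rate*. A function $h$ on an open set of states is a *CBF* with safe set $\mathcal C=\{h\ge0\}$ if, at each point of $\mathcal C$, some allowed input gives $\dot h>-\alpha(h)$. This is the strict definition used in [1].

## III. Architectures & Actuation Geometry

We work throughout under the following assumptions.

**Setting 1.** The system is (1), with $S$ connected and $\dim S\ge1$. A function $\tilde h\in C^\infty(TG)$ is given, and $\tilde{\mathcal C}=\{\tilde h\ge0\}$ is nonempty and compact.

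**Definition 1.** Let $O\subseteq TG$ be an open neighborhood of $\tilde{\mathcal C}$. A CBF $h\in C^\infty(TS\times O)$ for $\Sigma$ is a *lift* of $\tilde h$ if $h(v_s,z)\le\tilde h(z)$ everywhere and, for each $z\in\tilde{\mathcal C}$, equality holds at some $v_s$. We call $\tilde h-h$ the *loss*.

The safe set of a lift projects exactly onto $\tilde{\mathcal C}$. The CBF of [1, Thm. 2] is a lift: it subtracts from a function on $TG$ a nonnegative term that vanishes on the reference.

**Problem 1.** When does $\tilde h$ have a lift, and how small can the loss be made?

### A. The Convexified Virtual Model

The *convexified virtual model* is the mechanical system on $G$ whose force may be chosen freely in

$$
\mathcal A_g=\operatorname{conv}\bigcup_{s\in S}B(s,g)\,\mathcal U .
$$

The derivative $\dot{\tilde h}(s,z,u)$ along (1) is affine in the force. Hence $\tilde h$ is a CBF for this model if and only if

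$$
\forall z\in\tilde{\mathcal C}\ \ \exists (s,u)\in S\times\mathcal U:\qquad \dot{\tilde h}(s,z,u)>-\alpha(\tilde h(z)). \tag{V}
$$

We first make a smooth choice of thrust. No choice of shape is made.

**Lemma 1.** *If (V) holds, there is a smooth $u:S\times TG\to\mathcal U$ whose margin $H(s,z)=\dot{\tilde h}(s,z,u(s,z))+\alpha(\tilde h(z))$ satisfies*

$$
\forall z\in\tilde{\mathcal C}\ \ \exists s\in S:\qquad H(s,z)>0. \tag{$*$}
$$

*Proof.* Cover $\tilde{\mathcal C}$ by finitely many compact sets $Z_i$, each with a pair $(s_i,u_i)$ satisfying the inequality in (V) on $Z_i$. The input $u_i$ then satisfies it on an open neighborhood $A_i$ of $\{s_i\}\times Z_i$. Let $A_0$ be the complement of $\bigcup_i\{s_i\}\times Z_i$, and pick any $u_0\in\mathcal U$. Set $u=\sum_{i\ge0}\psi_iu_i$, for a partition of unity subordinate to the $A_i$. On $\{s_i\}\times Z_i$, this is a convex combination of inputs satisfying the inequality, so $H>0$ there. ∎

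### B. Sweeps

Next, we need a motion of the shape that cannot stay in $\{H\le0\}$. Given a force law $\tau(w,z)\in T_sS$, for $w\in T_sS$ and $z\in TG$, let $X$ be the associated second-order vector field on $TS$, with $z$ held fixed. We regard functions of $(s,z)$ as functions of $(w,z)$.

**Definition 2.** A *sweep* for $H\in C^\infty(S\times TG)$ consists of a force law $\tau$ and functions $\ell,W\in C^\infty(TS\times TG)$, with $W\ge0$, such that:

1. The set $N=\{(w,z)\in TS\times\tilde{\mathcal C}:\ell\ge0\}$ is compact and projects onto $\tilde{\mathcal C}$.
2. $X\ell>0$ on $N\cap\{\ell=0\}$.
3. $XW<0$ on $N\cap\{H\le0\}$.

The sweep *covers* $K_0\subseteq S$ if $\ell(0_s,z)>0$ for all $(s,z)\in K_0\times\tilde{\mathcal C}$.

Call a compact set $K_0\subseteq S$ *admissible* if $K_0\ne S$, or if $K_0=S$ and $\chi(S)=0$. For example, every compact subset of $SO(3)$ is admissible, including $SO(3)$ itself.

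To construct sweeps, we first show that any motion without equilibria can be rerouted through prescribed open sets.

**Lemma 2.** *Let $M$ be connected with $\dim M\ge2$, and let $X$ be a second-order vector field on $TM$. Let $N_0\subset TM$ be compact, forward invariant and free of zeros of $X$. Given a finite set $P\subset M$ and nonempty open sets $O_0,\dots,O_k$, there is a diffeomorphism $\Phi$ of $M$ such that $\Phi(P)\subset O_0$ and $\Phi\circ\gamma_w$ meets each of $O_1,\dots,O_k$ for every $w\in N_0$.*

*Proof.* No $\gamma_w$ is constant. Thus some chart coordinate has positive derivative along $\gamma_w$ on a compact time interval, and this persists for nearby $w$. It follows that $N_0$ is a finite union of compact sets $N_j$, $j\ge1$, with the following property. There are an interval $I_j$ and a chart whose first coordinate $x_j$ has positive derivative along all arcs $\gamma_w(I_j)$, $w\in N_j$.

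Fix a distance on $M$, and let $\delta>0$ be a lower bound for the diameters of these arcs. By a *disk* we mean a closed coordinate ball in a level set of some $x_j$, of diameter less than $\delta$.

We build finitely many pairwise disjoint disks that miss $P$, labeled by $1,\dots,k$, such that every $\gamma_w$ meets a disk of each label. Treat the pairs $(i,j)$ one at a time, and let $\Delta$ be the union of $P$ and the disks chosen so far.

For $w\in N_j$, the arc $\gamma_w(I_j)$ is connected and has diameter at least $\delta$, so it does not lie in $\Delta$. Choose an interior point of the arc outside $\Delta$. Around it, choose a coordinate cylinder of diameter less than $\delta$ that misses $\Delta$ and whose $x_j$-slices are disks. By the intermediate value theorem, there is an open interval of values $a$ such that $\gamma_{w'}$ meets the slice $x_j=a$ for all $w'$ in one neighborhood of $w$.

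Finitely many such neighborhoods cover $N_j$. Choose one slice for each, at distinct values of $a$, and label these slices $i$. They are disjoint from one another and from $\Delta$, as required.

Finally, take a diffeomorphism $\Phi_1$ sending $P$ into $O_0$ and the center of each disk labeled $i$ into $O_i$. Take a compactly supported vector field that vanishes on $P$ and is the inward radial field on each disk. Its flow $\varphi_t$ fixes $P$ and shrinks each disk to its center. Then $\Phi=\Phi_1\circ\varphi_t$ works for large $t$. ∎

**Lemma 3.** *Let $K_0\subseteq S$ be admissible and $O_1,\dots,O_k\subseteq S$ be nonempty and open. There are a second-order vector field $X$ and a function $\ell\in C^\infty(TS)$ such that:*

1. *$N_0=\{\ell\ge0\}$ is nonempty and compact, and $X\ell>0$ on $\{\ell=0\}$.*
2. *$\ell(0_s)>0$ for all $s\in K_0$.*
3. *For every $w\in N_0$, the curve $\gamma_w$ meets every $O_i$.*

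*Proof.* **Case 1: $S$ is compact and $\chi(S)=0$.** Take a nowhere-zero vector field $Y$ and $r>\max\|Y\|^2$, and set

$$
\tau=\nabla_wY-(w-Y),\qquad \ell=r-\|w-Y\|^2 .
$$

Then $X\ell=2\|w-Y\|^2$, so items 1 and 2 hold. Also $X$ has no zeros, since $\tau(0_s)=Y_s$.

If $\dim S=1$, then $S$ is a circle. Since $w-Y\to0$, every trajectory winds around it. Otherwise, apply Lemma 2 with $P=\emptyset$ and push $X$ and $\ell$ forward by $d\Phi$. This preserves the zero section.

**Case 2: all other $S$.** Here $K_0\ne S$. Choose $s_0\notin K_0$ and $s_i\in O_i$. We need a connected open set $S'$ containing $K_0$ and $s_0,\dots,s_k$, and a function $U$ on $S'$ with compact sublevel sets and a finite critical set $P$.

If $\dim S=1$, identify $S'=S$ with Euclidean $\mathbb R$ so that $s_0=0$, and take $U=s^2/2$. Otherwise, take a Morse function $U_0$ on $S$ with compact sublevel sets. For large $a$, one component $S'$ of $\{U_0<a\}$ contains the required points, and we take $U=1/(a-U_0)$.

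With $Y=\operatorname{grad}U$ and $\lambda\ge1$, define

$$
E_\lambda=U+\tfrac\lambda2\|w-Y\|^2,\qquad E_+=U+\tfrac12\|w+Y\|^2 .
$$

Both have compact sublevel sets in $TS'$. Choose $r_0$ larger than the values of $U$ on $P\cup\{s_1,\dots,s_k\}$. Choose $r_1$ larger than the maximum of $E_+$ on $\{E_1\le r_0\}$. Let $\beta:TS'\to[-1,1]$ equal $-1$ on $\{E_1\le r_0\}$ and $1$ on $\{E_+\ge r_1\}$. We use the van der Pol-type law

$$
\tau=-Y-\beta\,(\nabla_wY+w).
$$

The zeros of $X$ are the vectors $0_s$ with $s\in P$, and these lie in $\{E_\lambda<r_0\}$.

Where $\beta=-1$, the covariant derivative of $w-Y$ is $w-Y$. Where $\beta=1$, that of $w+Y$ is $-(w+Y)$. Therefore

$$
\begin{aligned}
XE_\lambda&=\langle Y,w\rangle+\lambda\|w-Y\|^2\ge\tfrac12\big(\|Y\|^2+\|w-Y\|^2\big)&&\text{where }\beta=-1,\\
XE_+&=\langle Y,w\rangle-\|w+Y\|^2\le-\tfrac12\big(\|Y\|^2+\|w+Y\|^2\big)&&\text{where }\beta=1.
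\end{aligned}\tag{2}
$$

The right sides vanish only at zeros of $X$.

For $r\ge r_1$, put $\ell=(E_\lambda-r_0)(r-E_+)$. Since $E_\lambda\ge E_1$, the two factors are never both nonpositive. Thus

$$
\{\ell\ge0\}=N(\lambda,r):=\{E_\lambda\ge r_0,\ E_+\le r\}.
$$

This set is nonempty, compact and free of zeros of $X$. By (2), $X\ell>0$ on $\{\ell=0\}$.

Every trajectory in $N(\lambda,r)$ enters $N(1,r_1)$. Otherwise it would stay in one of the disjoint compact sets $N(\lambda,r)\cap\{E_1\le r_0\}$ and $\{r_1\le E_+\le r\}$. By (2), $XE_1$ is bounded away from zero on the first and $XE_+$ on the second, so this is impossible.

If $\dim S\ge2$, apply Lemma 2 on $S'$ to $N(1,r_1)$ and $P$, with $O_0=S'\setminus K_0$ and the sets $O_i\cap S'$.

If $\dim S=1$, take $\Phi=\mathrm{id}$. By the Poincaré–Bendixson theorem, each trajectory in $N(1,r_1)$ accumulates on a periodic orbit, which must enclose the origin. That orbit encloses the connected set $\{E_1<r_0\}$, which contains the points $(s,w)=(s_i,s_i)$. Hence $\gamma_w$ meets every $O_i$.

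In either case, $\Phi^{-1}(K_0)$ is compact and misses $P$. So $\ell(0_s)>0$ on it for large $\lambda$ and $r$. Push $X$ and $\ell$ forward by $d\Phi$. To extend them to $TS$, take a compactly supported cutoff $\zeta:TS'\to[0,1]$ equal to one near $\{\ell\ge0\}$, and use $\zeta\tau$ and $\zeta\ell-(1-\zeta)$. ∎

We can now characterize the existence of sweeps.

**Theorem 1.** *Consider Setting 1 and any $H\in C^\infty(S\times TG)$.*

1. *A sweep for $H$ exists if and only if $(*)$ holds. In that case, every admissible $K_0$ is covered by some sweep.*
2. *Suppose $S$ is compact and $\chi(S)\ne0$. If $H(s,\xi(s))\le0$ for all $s$, for some continuous $\xi:S\to\tilde{\mathcal C}$, then no sweep covers $S$.*

*Proof.* Suppose a sweep exists, and fix $z\in\tilde{\mathcal C}$. The slice of $N$ over $z$ is nonempty, compact and forward invariant. At a minimizer of $W$ on it we have $XW\ge0$, so $H>0$ there. This gives $(*)$.

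Conversely, assume $(*)$. Cover $\tilde{\mathcal C}$ by open sets $Z_1,\dots,Z_k$ such that $H>0$ on $O_i\times Z_i$, for nonempty open sets $O_i\subseteq S$. Take $X$, $\ell$ and $N_0$ from Lemma 3; they do not depend on $z$.

Let $\omega_i:S\to[0,1]$ be positive exactly on $O_i$. By compactness of $N_0$, there is a $T$ such that $\int_0^T\omega_i(\gamma_w(t))\,dt>0$ for all $i$ and all $w\in N_0$. Near $N_0$, define

$$
W_i(w)=T^2-\int_0^T(T-t)\,\omega_i(\gamma_w(t))\,dt\ \ge0,
$$

and extend it by a cutoff. For $w\in T_sS\cap N_0$, integration by parts gives

$$
XW_i(w)=T\omega_i(s)-\int_0^T\omega_i(\gamma_w(t))\,dt .
$$

This is negative when $s\notin O_i$.

Take functions $\rho_i\ge0$ supported in $Z_i$ with positive sum on $\tilde{\mathcal C}$, and set $W=\sum_i\rho_i(z)W_i(w)$. If $H(s,z)\le0$, then $s\notin O_i$ whenever $\rho_i(z)>0$. Hence $XW<0$ on $N\cap\{H\le0\}$, which proves item 1.

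For item 2, a sweep covering $S$ would have $XW<0$ at every $(0_s,\xi(s))$. Then $s\mapsto\tau(0_s,\xi(s))$ would be a continuous nowhere-zero vector field on $S$, contradicting $\chi(S)\ne0$. ∎

## IV. Hierarchical CBF Synthesis

Theorem 1 provides a shape motion for each frozen virtual state. We now run that motion on a fast time scale and combine its certificates with $\tilde h$.

### A. Layered Architecture

Assume (V), and let $K\subset TS$ be a compact set whose set $K_0$ of base points is admissible. The architecture has three layers:

1. Choose a thrust law $u(s,z)$ whose margin $H$ satisfies $(*)$, using Lemma 1.
2. Choose a sweep $(\tau,\ell,W)$ for $H$ covering $K_0$, using Theorem 1.
3. Run the sweep at speed $\nu(s,z)/\epsilon$, where $\nu$ is large on $\{H\le0\}$ and small where $H$ is safely positive.

By compactness, there are $b,\mu>0$ such that, for all sufficiently small $c>0$,

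$$
\begin{gathered}
X\ell\ge\mu\ \text{ on }N\cap\{\ell\le b\},\qquad XW\le-\mu\ \text{ on }N\cap\{H\le4c\},\\
\ell(0_s,z)>b\ \text{ on }K_0\times\tilde{\mathcal C}.
\end{gathered}\tag{3}
$$

Fix such a $c$. Fix also a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$
\Psi=\theta\!\left(\tfrac{H}{2c}\right)W,\qquad \nu=\nu_0+\nu_1\,\theta\!\left(\tfrac Hc\right),
$$

where $\nu_0,\nu_1>0$ satisfy $\nu_0\max_N|X\Psi|\le c$ and $\nu_1\mu\ge c+\max_N|H|$.

For a constant $M>\max_{\tilde{\mathcal C}}\tilde h$, let

$$
\phi(t)=M\exp\!\Big(\frac1b-\frac1{b-t}\Big)\quad(t<b),\qquad \phi(t)=0\quad(t\ge b).
$$

This function is smooth and nonincreasing. It satisfies $\phi(0)=M$, and $\phi\le b^2|\phi'|$ on $[0,\infty)$.

For $\epsilon>0$, put $w=\epsilon v_s/\nu(s,z)$. Our barrier and shape controller are

$$
h(v_s,z)=\tilde h(z)-\epsilon\,\Psi(w,z)-\phi\big(\ell(w,z)\big), \tag{4}
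$$

$$
F(v_s,z)=\frac{\dot\nu}{\nu}\,v_s+\frac{\nu^2}{\epsilon^2}\,\tau(w,z). \tag{5}
$$

Here $\dot\nu$ is the derivative of $\nu(s,z)$ under the thrust law $u$, which is a smooth function of the state.

### B. Constructing a Safe Hierarchical Controller

First, we show that the decrease of $\Psi$ compensates for any negative margin.

**Lemma 4.** *On $N$, we have $H-\nu X\Psi\ge c$.*

*Proof.* Where $H\le2c$, we have $X\Psi=XW\le-\mu$. If $H\le c$, then $\nu\ge\nu_1$, so $H-\nu X\Psi\ge H+\nu_1\mu\ge c$. If $c\le H\le2c$, then $H-\nu X\Psi\ge H\ge c$. If $H\ge2c$, then $\nu=\nu_0$, so $H-\nu X\Psi\ge2c-c$. ∎

Next, we compute the closed-loop dynamics in the variables $(w,z)$. Let $Df$ denote the derivative of $f(w,z)$ in $z$ alone, along (1) with $u=u(s,z)$. It does not depend on $\epsilon$.

**Lemma 5.** *Under $u(s,z)$ and (5), every $f\in C^\infty(TS\times TG)$ satisfies*

$$
\frac{d}{dt}f(w,z)=\frac\nu\epsilon\,Xf+Df .
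$$

*Proof.* We have $\dot s=\frac\nu\epsilon w$ and

$$
\nabla_{\dot s}w=\frac\epsilon\nu\Big(F-\frac{\dot\nu}\nu v_s\Big)=\frac\nu\epsilon\,\tau(w,z).
$$

The base velocity and the covariant derivative determine the velocity of a curve in $TS$. Hence $\dot w=\frac\nu\epsilon X$. ∎

These two lemmas yield our main result.

**Theorem 2.** *In Setting 1, $\tilde h$ has a lift if and only if (V) holds.*

*Suppose (V) holds, and let $K\subset TS$ be compact with admissible set of base points. For the data of Section IV-A, there are $\epsilon_0,C>0$ such that, for all $\epsilon\in(0,\epsilon_0)$:*

1. *The function (4) is a lift on all of $TS\times TG$, with compact safe set $\mathcal C$. The smooth controller $(u,F)$ satisfies $u\in\mathcal U$ and $\dot h>-\alpha(h)$ on $\mathcal C$.*
2. *On $K\times\tilde{\mathcal C}$, we have $\tilde h-C\epsilon\le h\le\tilde h$, with $h=\tilde h$ wherever $H\ge4c$.*
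3. *On $\mathcal C$, we have $\|F\|\le C\epsilon^{-2}$.*

*Proof.* Suppose $h$ is a lift. Given $z\in\tilde{\mathcal C}$, choose $v_s$ with $h(v_s,z)=\tilde h(z)\ge0$. The nonnegative function $\tilde h-h$ has a minimum at this point, so $dh=d\tilde h$ there. The CBF inequality for $h$ at $(v_s,z)$ is then the inequality in (V).

For the converse, it suffices to prove items 1–3, since a single point $K$ is always allowed.

*The safe set.* Clearly $h\le\tilde h$. If $h\ge0$, then $z\in\tilde{\mathcal C}$ and $\phi(\ell)<M$, so $\ell>0$ and $(w,z)\in N$. The map $(v_s,z)\mapsto(w,z)$ is a diffeomorphism, so $\mathcal C$ is compact.

*The barrier inequality.* Let $L$ be a Lipschitz constant for $\alpha$ on $[0,M]$. On $\mathcal C$,

$$
\alpha(h)\ge\alpha(\tilde h)-L\epsilon\Psi-Lb^2|\phi'(\ell)| .
$$

Let $A>0$ bound both $|D\Psi|+L\Psi$ and $|D\ell|+Lb^2$ on $N$. By Lemma 5,

$$
\begin{aligned}
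\dot h+\alpha(h)&\ge(H-\nu X\Psi)-\epsilon\,(D\Psi+L\Psi)+|\phi'(\ell)|\Big(\frac\nu\epsilon X\ell+D\ell-Lb^2\Big)\\
&\ge c-\epsilon A+|\phi'(\ell)|\Big(\frac{\nu_0\mu}\epsilon-A\Big).
\end{aligned}
$$

The second line uses Lemma 4, the bounds (3), and the fact that $\phi'(\ell)=0$ when $\ell\ge b$. It is positive for $\epsilon<\min\{c,\nu_0\mu\}/A$.

*Equality on each fiber.* Fix $z\in\tilde{\mathcal C}$. The function $\ell(\cdot,z)$ attains a nonnegative maximum on $TS$, at which $X\ell=0$. By (3), this maximum exceeds $b$. Thus $\{\ell(\cdot,z)\ge b\}$ is nonempty and compact, and by (3) it is forward invariant for $X$.

At a minimizer of $W(\cdot,z)$ on this set, $XW\ge0$, so $H>4c$ by (3). There $\Psi=0$ and $\phi(\ell)=0$, and hence $h=\tilde h$. This proves item 1.

*The loss.* On $K\times\tilde{\mathcal C}$, we have $\|w\|\le\epsilon\|v_s\|/\nu_0$, which tends to zero uniformly. By (3), $\ell(w,z)>b$ there for small $\epsilon$. Then $h=\tilde h-\epsilon\Psi$. Since $\Psi$ is bounded on $N$ and vanishes where $H\ge4c$, item 2 follows.

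*The force.* Lemma 5 gives $\dot\nu=\frac\nu\epsilon X\nu+D\nu$. Therefore

$$
F=\epsilon^{-2}\big(\nu\,(X\nu)\,w+\nu^2\tau\big)+\epsilon^{-1}(D\nu)\,w .
$$

Both coefficients are bounded on $N$. Taking $\epsilon_0\le1$ gives item 3. ∎

Thus the virtual barrier and its rate can be designed first, and the shape layer imposes no further condition on them.

**Remark 1.** The controller (5) certifies safety but is not a tracking controller, and the shape may keep moving under it. The function $h$ can also be used in a safety filter around a nominal controller.

### C. Barriers from Safe Vector Fields

We now specialize to the barriers of [1]. Let $h_0\in C^\infty(G)$ have zero as a regular value, with $\mathcal C_0=\{h_0\ge0\}$ nonempty and compact. Call a vector field $\kappa$ on $G$ *safe* if $dh_0(\kappa)>-\alpha(h_0)$ on $\mathcal C_0$. Every positive multiple of $\operatorname{grad}h_0$ is safe.

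For $\sigma>0$ and $z\in T_gG$, put $e=z-\kappa_g$ and

$$
\tilde h_\sigma(z)=h_0(g)-\tfrac\sigma2\|e\|^2 .
$$

Its safe set is compact, and

$$
\dot{\tilde h}_\sigma=dh_0(z)+\sigma\big\langle e,\ \operatorname{grad}V+\nabla_z\kappa-B(s,g)u\big\rangle. \tag{6}
$$

**Corollary 1.** *Let the thrust be unconstrained, and fix any $V$, $\alpha$ and $\sigma>0$. Then $\tilde h_\sigma$ has a lift for every safe $\kappa$ if and only if*

$$
\sum_{s\in S}\mathfrak a_s=\mathfrak g. \tag{7}
$$

*Under (7), for $K$ as in Theorem 2, the lift can be chosen with $h(v_s,\kappa_g)=h_0(g)$ for all $v_s\in K$ and $g\in\mathcal C_0$. Also, any compact subset of $K\times T(\operatorname{int}\mathcal C_0)$ lies in the safe set of (4) when $\sigma$, and then $\epsilon$, are small enough.*

*Proof.* Under (7), $\mathcal A_g=T_gG$. Where $e\ne0$, the derivative (6) can be made arbitrarily large. Where $e=0$, the inequality in (V) is the safety of $\kappa$. So Theorem 2 applies.

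At $z=\kappa_g$, the margin equals $dh_0(\kappa)+\alpha(h_0)$ for every shape. Choosing $4c$ below its minimum on $\mathcal C_0$ gives $h(v_s,\kappa_g)=h_0(g)$. On a compact subset of $T(\operatorname{int}\mathcal C_0)$, we have $\tilde h_\sigma>0$ for small $\sigma$. Item 2 of Theorem 2 then gives the last claim.

Suppose (7) fails. Take a safe $\kappa$, a point $g$ with $h_0(g)>0$, and a unit vector $p\perp\mathcal A_g$. Choose $t>0$ such that $z=\kappa_g+tp$ is nonzero and $\tilde h_\sigma(z)>0$. At $z$, the derivative (6) does not depend on $(s,u)$.

Add to $\kappa$ a vector field $\xi$ with $\xi_g=0$ and $\nabla_z\xi=-np$. For any $n$, cutting $\xi$ off near $g$ makes it uniformly small, so $\kappa+\xi$ is safe. This change lowers (6) at $z$ by $\sigma tn$ and leaves $\tilde h_\sigma(z)$ unchanged. Hence (V) fails for large $n$. ∎

**Remark 2.** A local shape map assigns to each force in a nonempty open set a shape at which that force is available. Its existence therefore implies (7). So, for connected $S$ of positive dimension, Corollary 1 gives a lift whenever [1, Thm. 2] does. It also applies in cases where the hypotheses of that theorem cannot be met:

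- Let $S$ be a circle, $G=\mathbb R^3$ and $\mathfrak a_s=\operatorname{span}(\cos s,\sin s,1)$. Then (7) holds. The union of the $\mathfrak a_s$ has empty interior, so there is no local shape map.
- Let $V$ be constant and $\chi(\mathcal C_0)\ne0$, a case of the problem left open in [1, Remark 1]. Every safe $\kappa$ points inward on $\partial\mathcal C_0$, so it has a zero $g\in\mathcal C_0$ by the Poincaré–Hopf theorem [11, Prop. 2]. The virtual force of [1] is $\nabla_z\kappa+\operatorname{grad}V-\tilde k_de$, which vanishes at the safe state $z=0_g$. The assumption in [1, Def. 9] thus fails for every $\kappa$.

With constrained thrust, the deciding quantity is the feedforward force $f=\nabla_\kappa\kappa+\operatorname{grad}V$.

**Corollary 2.** *Let $\kappa$ be safe. If $f_g\in\operatorname{int}\mathcal A_g$ for all $g\in\mathcal C_0$, then $\tilde h_\sigma$ has a lift for all large $\sigma$. If $f_g\notin\overline{\mathcal A_g}$ for some $g\in\mathcal C_0$, then for all large $\sigma$ it has none.*

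*Proof.* Write $\operatorname{grad}V+\nabla_z\kappa=f+\nabla_e\kappa$ in (6). In the first case, compactness and left-invariance give a $\rho>0$ such that $\mathcal A_g$ contains the $\rho$-ball about $f_g$ for all $g\in\mathcal C_0$. Since $\alpha$ is Lipschitz on $[0,\max h_0]$, there is a $C_1$ independent of $\sigma$ such that, on $\{\tilde h_\sigma\ge0\}$,

$$
\sup_{s,u}\dot{\tilde h}_\sigma+\alpha(\tilde h_\sigma)\ge dh_0(\kappa)+\alpha(h_0)+\|e\|\big(\sigma\rho-C_1-C_1\sigma\|e\|\big).
$$

On this set $\sigma\|e\|\le\sqrt{2\sigma\max h_0}$, so (V) holds for large $\sigma$.

In the second case, the condition on $g$ is open, so we may assume $h_0(g)>0$. Choose a unit vector $p$ and $\rho>0$ with $\langle p,f_g-a\rangle\le-\rho$ for all $a\in\mathcal A_g$. At $e=\sqrt{2h_0(g)/\sigma}\,p$, we have $\tilde h_\sigma=0$, while (6) is at most $O(1)-\rho\sqrt{2\sigma h_0(g)}$. So (V) fails for large $\sigma$. ∎

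**Example 1 (quadrotor).** Let $S=SO(3)$, with any inertia, and

$$
\ddot x=-g_0e_3+u\,Re_3,\qquad u\in[u_-,u_+],\quad 0\le u_-\le u_+ .
$$

Here $\mathcal A_g$ is the ball of radius $u_+$. If $u_+>g_0\ge0$, Corollary 2 applies to any $h_0$ as above, with $\kappa$ a small positive multiple of $\operatorname{grad}h_0$.

We give an elementary sweep for any $\tilde h$ satisfying (V). Let $p=\partial\tilde h/\partial\dot x$, and write

$$
\dot{\tilde h}+\alpha(\tilde h)=a(z)+u\,p^\top Re_3 .
$$

Condition (V) says that $a+u_+\|p\|>0$ on $\tilde{\mathcal C}$. Choose $\delta>0$ with $a+u_+(\|p\|-\delta)>0$ there, and take $u\equiv u_+$. With $y=R^\top p$ and $q=\sqrt{\|p\|^2+\delta^2}$, define

$$
U(R,z)=q-\frac{\delta\,y_1}{q-y_3}.
$$

This function is smooth. It is nonnegative because

$$
\delta y_1\le\tfrac12(\delta^2+y_1^2)\le\tfrac12(q^2-y_3^2)\le q(q-y_3).
$$

For $p\ne0$, the map $R\mapsto y$ is a submersion onto a sphere. At a critical point of $U(\cdot,z)$, the vector $(q-y_3,0,y_1)$ is therefore parallel to $y$. This gives $y_2=0$ and $y_1^2=y_3(q-y_3)$, so

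$$
p^\top Re_3=y_3=\frac{\|p\|^2}{q}=q-\frac{\delta^2}{q}\ge\|p\|-\delta .
$$

The bound $y_3\ge\|p\|-\delta$ is trivial for $p=0$. Hence, for $z\in\tilde{\mathcal C}$, we have $H>0$ at every critical point.

Put $Y=-\operatorname{grad}_RU$, choose $r>\max_{SO(3)\times\tilde{\mathcal C}}\big(U+\tfrac12\|Y\|^2\big)$, and set

$$
\tau=\nabla_wY-(w-Y),\qquad W=U+\tfrac12\|w-Y\|^2,\qquad \ell=r-W .
$$

Then $XW\le-\tfrac12(\|Y\|^2+\|w-Y\|^2)$. On $N\cap\{H\le0\}$ we have $Y\ne0$, and on $N\cap\{\ell=0\}$ we have $w\ne Y$. So this is a sweep covering $SO(3)$.

Formula (4) now gives an explicit CBF. For small $\epsilon$, its safe set contains every state with $\tilde h\ge C\epsilon$ and angular velocity below a prescribed bound. This includes every attitude, even upside down.

### D. The Cost of a Small Loss

Theorem 2 attains loss $\eta$ with shape forces of order $\eta^{-2}$. When the thrust is bounded and reorientation is required, no controller does better in order.

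**Proposition 1.** *In Setting 1, let $\mathcal U$ be compact. Suppose that $\tilde h(z_0)=0$ and $\dot{\tilde h}(s_0,z_0,u)<0$ for all $u\in\mathcal U$. Then there is a $C'>0$ with the following property for all small $\eta>0$. If a controller keeps $z(t)\in\tilde{\mathcal C}$ for all $t\ge0$ from every initial state $(0_{s_0},z)$ with $\tilde h(z)\ge\eta$, then $\sup_t\|F\|\ge C'\eta^{-2}$ along one of these trajectories.*

*Proof.* Choose a compact ball of radius $r$ about $s_0$, a compact neighborhood $Z$ of $z_0$, and $\mu>0$, such that $\dot{\tilde h}\le-\mu$ on their product for all $u\in\mathcal U$. On this product, $\dot z$ is bounded.

Since $d\tilde h_{z_0}\ne0$, there are points $z_\eta\to z_0$ with $\tilde h(z_\eta)=\eta$. A safe trajectory from $(0_{s_0},z_\eta)$ must leave the product by time $2\eta/\mu$. For small $\eta$, the variable $z$ cannot leave $Z$ first, so $s$ travels a distance at least $r$. As $\|\dot s(t)\|\le t\sup\|F\|$, we get $r\le\tfrac12(2\eta/\mu)^2\sup\|F\|$. Take $C'=r\mu^2/2$. ∎

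## V. Conclusion

For trivial mechanical systems with connected shape space and unconstrained shape forces, a barrier with compact safe set lifts exactly when it is a CBF for the convexified virtual model. Sweeps supply the lift under any convex thrust constraint.

Three questions remain. When $S$ is compact and $\chi(S)\ne0$, our bound on the loss omits an arbitrarily small open set of shapes. Theorem 1 shows that sweeps cannot always avoid this, but we do not know whether other lifts can. The general sweep uses a diffeomorphism and integrals along a flow, so elementary formulas beyond the quadrotor would be useful. Finally, we have not characterized which barriers lift under a prescribed bound on the shape force.
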